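# EXPONENTIAL AND POWER LAW CONVERGENCE IN THE CONTINUOUS FLETCHER–REEVES MODEL WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hajba's differential equation model of the conjugate gradient method when its coefficients are computed from the current state, as in the algorithm. Let the objective be a strictly convex quadratic, the line search exact, and the first direction the negative gradient. The Hestenes–Stiefel, Dai–Yuan and Fletcher–Reeves formulas then give the same iterates, but different models. The first two models converge exponentially. In the third, the error in function value is either $e^{-2t+o(t)}$ or $t^{-\gamma+o(1)}$, where $\gamma$ is given by complete elliptic integrals and can be arbitrarily small. Unless the Hessian is a multiple of the identity, the power law holds on a non-empty open set of starting points.

## 1. Preliminaries

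Let $f:\mathbb R^n\to\mathbb R$ be a smooth strongly convex function with minimum point $x_*$ and minimum $f_*$. The conjugate gradient methods search for $x_*$ by the iteration

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-f'(x_{k+1})+\beta_kp_k. \tag{1}$$

Hajba [9] observed that (1) is the Euler method with unit step for the system

$$\dot x=\alpha p,\qquad \dot p=-f'(x+\alpha p)+(\beta-1)p. \tag{2}$$

In [9] the rules for $\alpha_k$ and $\beta_k$ are dropped, and convergence is studied for prescribed functions $\alpha(t)>0$ and $\beta(t)\le0$. We ask what happens if the rules are kept. *Does the model inherit the fast convergence of the algorithm?*

For a pair $(x,p)$ put $g=f'(x)$ and $\sigma=-\langle g,p\rangle$. We work in the domain $\sigma>0$. There we let $\alpha>0$ be the minimizer of $f(x+\alpha p)$, and write

$$y=x+\alpha p,\qquad h=f'(y),\qquad\text{so that}\quad\langle h,p\rangle=0. \tag{3}$$

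For $\beta$ we take the formula of Fletcher and Reeves [8], Dai and Yuan [7], or Hestenes and Stiefel [11]:

$$\beta_{FR}=\frac{\|h\|^2}{\|g\|^2},\qquad \beta_{DY}=\frac{\|h\|^2}{\sigma},\qquad \beta_{HS}=\frac{\langle h,h-g\rangle}{\sigma}.$$

Now (2) is autonomous, and its unit Euler step is exactly the corresponding algorithm. The usual initial values are

$$x(0)=x_0\ne x_*,\qquad p(0)=-f'(x_0). \tag{4}$$

On a quadratic function with condition number $\varkappa$, the three algorithms started from (4) coincide and stop after at most $n$ steps. For their models we prove the following.

| Parameter | $(f(x(t))-f_*)/(f(x_0)-f_*)$ |
|---|---|
| Hestenes–Stiefel | at most $4\varkappa^2e^{-2t}$ |
| Dai–Yuan | at most $3e^{-2t/(3\sqrt\varkappa)}$ |
| Fletcher–Reeves | either $e^{-2t+o(t)}$ or $t^{-\gamma+o(1)}$ |

The last line is our main result (Propositions 3–5). It holds in every dimension. The exponent is the value, at a ratio $r>1$ of two eigenvalues of the Hessian, of the function

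$$\gamma(r)=\frac{\mathbf E}{(1+1/r)\,\mathbf K-2\mathbf E}. \tag{5}$$

Here $\mathbf K$ and $\mathbf E$ are the integrals over $[0,\pi/2]$ of $(1-k^2\sin^2\varphi)^{-1/2}$ and $(1-k^2\sin^2\varphi)^{1/2}$, with $k^2=1-1/r$.

The closest earlier work is [9] and its sequel [10], both with prescribed coefficients. The shift in the argument of the gradient was later studied as implicit Hessian damping, also with prescribed coefficients [2], [4]. State-dependent damping is treated in [3] and [13], and a continuous conjugate gradient system with feedback designed from control Lyapunov functions is given in [5]. These systems differ from (2)–(3), for which we know of no earlier analysis. For the iteration itself on a quadratic, a wrong first direction can replace termination by linear convergence [6], [15]. Powell [16] showed that the Fletcher–Reeves method can take long runs of short steps.

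We use several known ideas. The quotient $\|p\|/\|g\|^2$ in Proposition 2 comes from Zoutendijk's analysis of the algorithm [17]. The vector field $G$ below is the geodesic flow of an ellipsoid, up to a change of time, and the functions $J_z$ are its classical integrals [14]. The reduction to two eigenvectors by a monotone quantity is in the spirit of Akaike's theorem on steepest descent [1]. We also need the following consequence of the centre-stable manifold theorem.

**Lemma 1.** [12] *Let $\Phi$ be a $C^1$ map of a smooth manifold into itself, with everywhere invertible derivative. Call a fixed point unstable if the derivative there has an eigenvalue of modulus greater than $1$. Then the points whose iterates converge to an unstable fixed point form a set of measure zero.*

## 2. The model of a quadratic function

Except in Proposition 2, the objective will be quadratic. After a translation we may assume that

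$$f(x)=\tfrac12\langle Ax,x\rangle, \tag{6}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Thus $\varkappa=\lambda_n/\lambda_1$. Everything in this section holds for all three choices of $\beta$.

Put

$$u=\frac p{\|p\|},\quad \rho=\langle Au,u\rangle,\quad \tau=\frac{\|Au\|^2}{\rho},\quad C=A-\frac{(Au)(Au)^T}{\rho},\quad a=\alpha\|p\|\sqrt\rho .$$

Then $\rho,\tau\in[\lambda_1,\lambda_n]$, $0\le C\le A$ and $\ker C=\mathbb Ru$. From (2) and (3),

$$h-g=\frac{a}{\sqrt\rho}Au,\qquad a^2=\alpha\sigma=2f(x)-2f(y),\qquad \frac d{dt}f(x)=-a^2. \tag{7}$$

**Lemma 2.** *Along every trajectory,*

$$\frac d{dt}\|p\|=(\beta-1)\|p\|,\qquad \dot u=-\frac h{\|p\|},\qquad \dot\rho=-2\beta_{HS}\,\rho, \tag{8}$$

$$\dot\alpha=(\beta_{DY}+\beta_{HS}-\beta)\alpha,\qquad \dot a=(\beta_{DY}-1)a,\qquad \dot h=-\alpha Ch+\alpha\beta_{DY}Ap. \tag{9}$$

**Proof.** We have $\sigma=\alpha\langle Ap,p\rangle$ and $\beta_{HS}=\langle h,Ap\rangle/\langle Ap,p\rangle$, so (8) follows from $h\perp p$. Differentiating $h=Ax+\alpha Ap$ gives

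$$\dot h=-\alpha Ah+(\dot\alpha+\alpha\beta)Ap .$$

Differentiating $\langle h,p\rangle=0$ then gives

$$(\dot\alpha+\alpha\beta)\langle Ap,p\rangle=\|h\|^2+\alpha\langle h,Ap\rangle .$$

These yield the equations for $\alpha$ and $h$. The equation for $a$ follows from its definition. ◇

By (9), either $h$ vanishes identically or it never vanishes. In the first case $y=0$ and $x(t)=e^{-t}x_0$. In the second case we put

$$v=\frac h{\|h\|},\qquad Z=\frac{\|h\|}a,\qquad q=\frac{\langle Au,v\rangle}{\sqrt\rho},\qquad \theta=\langle Cv,v\rangle\in(0,\lambda_n].$$

The pair $(u,v)$ lies on the compact manifold $\mathcal S$ of orthonormal pairs. On $\mathcal S$ we consider the tangent vector fields

$$G=\Big(-\sqrt\rho\,v,\ \frac{Au}{\sqrt\rho}-qv\Big),\qquad F=(0,\ \theta v-Cv).$$

We write $G\Psi$ and $F\Psi$ for the derivatives of a function $\Psi$ along them. Since $\beta_{DY}=\alpha Z^2$ and $\beta_{HS}=\alpha Zq$, Lemma 2 gives

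$$\frac d{dt}(u,v)=\alpha(ZG+F),\qquad \dot Z=Z\big(1-\alpha(\theta-Zq+Z^2)\big), \tag{10}$$

$$\frac d{dt}\log\big(\rho\|h\|^2\big)=-2\alpha\theta. \tag{11}$$

**Lemma 3.** *For $z>0$ define on $\mathcal S$ the functions*

$$J_z=\frac1\rho\,\langle A(A+zI)^{-1}u,u\rangle\,\langle(C+zI)^{-1}v,v\rangle,\qquad \Theta=\tau+\theta .$$

*Then $GJ_z=G\Theta=0$, $FJ_z\ge0$ and $F\Theta=-2\|F\|^2$. In particular, $J_z$ and $\Theta$ are monotone along (10).*

**Proof.** Let $R=(A+zI)^{-1}$ and

$$X=\langle Rv,v\rangle,\qquad Y=\langle Ru,v\rangle,\qquad W=\langle ARu,u\rangle=1-z\langle Ru,u\rangle .$$

The Sherman–Morrison formula gives $\langle(C+zI)^{-1}v,v\rangle=X+zY^2/W$. Hence $\rho J_z=WX+zY^2$. Using $\langle ARu,v\rangle=-zY$ we find

$$GW=2z\sqrt\rho\,Y,\qquad GX=-\frac{2zY}{\sqrt\rho}-2qX,\qquad GY=-\sqrt\rho\,X+\frac W{\sqrt\rho}-qY .$$

Therefore $G(\rho J_z)=-2q\rho J_z$. Since $G\rho=-2q\rho$, we obtain $GJ_z=0$. As $z\to\infty$ we have $J_z=z^{-2}-\Theta z^{-3}+O(z^{-4})$, so $\Theta$ is also constant on the orbits of $G$.

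The field $F$ does not move $u$. Thus $F\Theta=2\langle Cv,\theta v-Cv\rangle=-2\|F\|^2$. Finally, by the Cauchy–Schwarz inequality,

$$F\langle(C+zI)^{-1}v,v\rangle=2\big((\theta+z)\langle(C+zI)^{-1}v,v\rangle-1\big)\ge0. \qquad ◇$$

**Lemma 4.** *If $F=0$ on an arc of an orbit of $G$, then $\Sigma=\operatorname{span}(u,v)$ is a fixed $A$-invariant plane along this arc.*

**Proof.** The equation $Cv=\theta v$ says that $A^{-1}v=(v-qu/\sqrt\rho)/\theta$. So $u$ and $A^{-1}v$ form a basis of $\Sigma$. Their derivatives along $G$ are $-\sqrt\rho\,v$ and $u/\sqrt\rho-qA^{-1}v$. Both lie in $\Sigma$, so $\Sigma$ is constant. Then the derivative of $v$ lies in $\Sigma$, which gives $Au\in\Sigma$. Also $A(A^{-1}v)=v\in\Sigma$. ◇

We shall need coordinates on such planes. Let $e,e'$ be unit eigenvectors with eigenvalues $\lambda<\lambda'$, and let $\delta=\lambda'-\lambda$. The orthonormal pairs in their plane form two circles, exchanged by the reflection $e\mapsto-e$. One of the circles is

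$$u=\frac{\sqrt{\lambda'}\sin\varphi\;e+\sqrt\lambda\cos\varphi\;e'}{\sqrt{\lambda+\delta\sin^2\varphi}},\qquad v=\frac{-\sqrt\lambda\cos\varphi\;e+\sqrt{\lambda'}\sin\varphi\;e'}{\sqrt{\lambda+\delta\sin^2\varphi}}. \tag{12}$$

Substitution shows that on this circle $F=0$ and

$$\begin{gathered}\theta=\lambda+\delta\sin^2\varphi,\qquad \rho=\frac{\lambda\lambda'}\theta,\qquad \tau=\lambda+\lambda'-\theta,\\ q=\frac{\delta\sin2\varphi}{2\sqrt\theta},\qquad G=\sqrt\theta\,\frac d{d\varphi},\qquad J_z=\frac1{(\lambda+z)(\lambda'+z)}.\end{gathered} \tag{13}$$

## 3. The Hestenes–Stiefel and Dai–Yuan parameters

**Proposition 1.** *Assume that*

1. *$f$ is the quadratic function (6);*
2. *the initial values are (4).*

*Then for $\beta=\beta_{HS}$ and for $\beta=\beta_{DY}$ the trajectory of (2)–(3) exists on $[0,\infty)$, and*

$$f(x(t))\le4\varkappa^2e^{-2t}f(x_0)\quad\text{if }\beta=\beta_{HS},$$

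$$f(x(t))\le3e^{-2t/(3\sqrt\varkappa)}f(x_0)\quad\text{if }\beta=\beta_{DY}.$$

**Proof.** We first work on the maximal interval of existence.

Let $\beta=\beta_{HS}$ and $m=\langle Ap,p\rangle$. Lemma 2 gives $m(t)=m(0)e^{-2t}$ and $\dot\alpha=\|h\|^2/m$. By (7), the function $P=2f(x)/m$ satisfies $P\ge\alpha^2$ and

$$\dot P=\frac{4f(y)}m\le\frac{2\|h\|^2}{\lambda_1m}=\frac{2\dot\alpha}{\lambda_1}.$$

From (4) we have $P(0)\le\alpha(0)/\lambda_1$. Hence $P\le2\alpha/\lambda_1\le2\sqrt P/\lambda_1$, so $P\le4/\lambda_1^2$. The first estimate follows because $m(0)\le2\lambda_n^2f(x_0)$.

Let $\beta=\beta_{DY}$ and $\rho_0=\rho(0)$. By Lemma 2 the product $\alpha^2\rho$ is constant, and by (4) it equals $1/\rho_0$. Thus $\|p\|=a\sqrt{\rho_0}$. Put

$$N=\sqrt{2f(x)},\qquad \omega=\frac aN\in(0,1],\qquad \zeta=\frac{\sqrt{\rho_0}\,\langle x,u\rangle}N .$$

Then $\dot N=-\omega^2N$ and $|\zeta|\le\sqrt\varkappa$. Since $\langle x,h\rangle=2f(y)=N^2-a^2$, we get, with $c=3\sqrt\varkappa$,

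$$\dot\zeta=\omega\sqrt{\rho_0/\rho}+\omega-\frac1\omega+\zeta\omega^2\le\frac{c\omega^2-1}\omega\le\sqrt c\,(c\omega^2-1).$$

The last inequality holds for either sign of $c\omega^2-1$. Integration gives

$$\int_0^t\omega^2\ge\frac tc-\frac{2\sqrt\varkappa}{c^{3/2}}\ge\frac tc-\frac2{3\sqrt3}.$$

The second estimate follows from $f(x(t))=f(x_0)\exp(-2\int_0^t\omega^2)$.

In both cases $x$ is bounded and $a(0)e^{-t}\le a\le\sqrt{2f(x_0)}$. So on bounded time intervals $\|p\|$ and $\sigma=a\|p\|\sqrt\rho$ stay between positive constants. The trajectory is therefore defined for all $t\ge0$. ◇

**Remark 1.** By (7), every choice of $\beta$ gives $f(x(t))\ge e^{-2t}f(x_0)$. Thus the Hestenes–Stiefel model attains the best possible exponent, whatever the condition number.

## 4. The Fletcher–Reeves parameter

From now on $\beta=\beta_{FR}$. We first show that the model converges, also for non-quadratic functions.

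**Proposition 2.** *Assume that*

1. *$f$ is strongly convex and has a locally Lipschitz continuous Hessian;*
2. *$\sigma(0)>0$.*

*Then the trajectory of (2)–(3) exists on $[0,\infty)$, and $x(t)\to x_*$.*

**Proof.** Since $\frac d{dt}f(x)=-\alpha\sigma<0$, the points $x$ and $y$ stay in a compact convex level set. On this set $f''$ is Lipschitz and $\mu I\le f''\le LI$ with $\mu>0$. Put $s=\|y-x\|$. From $\alpha\sigma=\langle h-g,y-x\rangle$ we obtain

$$\mu s\|p\|\le\sigma\le Ls\|p\|,\qquad s\le\|g\|/\mu .$$

Hence $\frac d{dt}\log\|p\|=\beta-1$ and $\frac d{dt}\log\|g\|$ are bounded.

On any time interval on which $\|p\|$ and $\|g\|$ stay between positive constants,

$$\dot\sigma=-\alpha\langle f''(x)p,p\rangle+\langle g,h\rangle+(\beta-1)\sigma=\|g\|^2+O(\sigma),$$

so $\sigma$ stays away from zero there. This applies to bounded intervals and proves global existence.

Suppose that $f(x(t))$ does not tend to $f_*$. Then $\|g\|$ stays away from zero, and

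$$\frac d{dt}\log\frac{\|p\|}{\|g\|^2}=\frac{\|h-g\|^2+2\langle g,\,h-g-f''(x)(y-x)\rangle}{\|g\|^2}=O(s^2).$$

The function $s^2\le\alpha\sigma/\mu$ is integrable. So $\|p\|$ stays between positive constants on $[0,\infty)$. But then $\sigma$, and with it $s$, stays away from zero, contradicting the integrability of $s^2$. ◇

We return to the quadratic (6). The rate of convergence is decided by the function

$$V=\frac{\langle Ap,p\rangle\,(2\sigma-\|g\|^2)}{\sigma^2}=\frac2\alpha-M,\qquad\text{where } M=\frac{\|g\|^2}{a^2}.$$

For the initial values (4), $V(0)$ is the Rayleigh quotient $\rho(0)>0$ of the first gradient. When $h\neq0$, (7) gives

$$M=\Big\|Zv-\frac{Au}{\sqrt\rho}\Big\|^2=Z^2-2qZ+\tau\ge\rho,\qquad \beta=\frac{Z^2}M .$$

**Lemma 5.** *If $h\ne0$, then*

$$\dot V=\frac{\alpha Z^2(V-M)^2}{2M}\ge0,\qquad \dot Z=\frac{\alpha Z}2\,(V+\tau-2\theta-Z^2),\qquad \alpha=\frac2{V+M}. \tag{14}$$

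**Proof.** We have $\frac d{dt}\|g\|^2=2a^2(Zq-\tau)$. Together with (9) this gives

$$\dot M=2(Z^2-Zq)-2\alpha Z^2M,\qquad \frac d{dt}\,\frac2\alpha=-2(Z^2+Zq)+\frac{2Z^2}{\alpha M}.$$

Hence $\dot V=2Z^2(1-\alpha M)^2/(\alpha M)$. The first equation follows because $1-\alpha M=\alpha(V-M)/2$. For the second, substitute $1=\alpha(V+M)/2$ in (10). ◇

Thus (14) and the first equation of (10) form a smooth autonomous system for $(u,v,Z,V)$ on $\mathcal S\times\mathbb R\times(0,\infty)$.

**Proposition 3.** *Let $f$ be the quadratic function (6). Assume that at least one of the following holds:*

1. *the initial values are (4);*
2. *the eigenvalues of $A$ are simple, $\sigma(0)>0$ and $V(0)>0$.*

*Then the trajectory is of one of two types.*

*(Fast.) We have $\beta\to0$ and $f(x(t))=e^{-2t+o(t)}$.*

*(Slow.) There are eigenvalues $\lambda<\lambda'$ of $A$ such that, with $\gamma=\gamma(\lambda'/\lambda)>0$ given by (5),*

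$$f(x(t))=t^{-\gamma+o(1)},\qquad \beta\to1,\qquad t\,\alpha(t)\to\frac{1+2\gamma}{2(\lambda+\lambda')}.$$

**Proof.** Under assumption 1 the trajectory stays in the span of the projections of $x_0$ onto the eigenspaces of $A$. On this span $A$ has simple eigenvalues. So it suffices to treat assumption 2. If $h\equiv0$, the trajectory is fast. Let $h\ne0$. We show that the trajectory is fast if $V$ is bounded and slow if $V\to\infty$.

*Step 1: bounded $V$.* By (14), $Z$ is bounded too. So the orbit of $(u,v,Z,V)$ has a compact invariant $\omega$-limit set, on which the monotone functions $V$ and $\Theta$ are constant. By Lemma 3, $F=0$ on this set.

Suppose that the set contains an orbit with $Z>0$. By Lemma 4, its pair $(u,v)$ moves with non-zero speed along a circle (12). On this orbit $\dot V=0$, so $V=M$. Hence $\alpha=1/V$ is constant and $\beta=\alpha Z^2=\beta_{DY}$. Now (9) gives $\beta_{HS}\equiv0$, that is, $q\equiv0$. This contradicts (13).

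Thus $Z\to0$, and so $\beta\to0$. Since $2f(y)\le Z^2a^2/\lambda_1$, it follows from (7) that $\frac d{dt}\log f(x)\to-2$. The trajectory is fast.

*Step 2: the size of $Z$ when $V\to\infty$.* Fix $B>0$. For large $t$, (14) gives $\dot Z\ge Z/2$ whenever $Z\le B$. Hence $Z\to\infty$, $M\sim Z^2$ and $\beta\to1$. For $Q=Z^2/V$ we now obtain

$$\frac{\dot Q}Q=\frac{2(1-Q)}{1+Q}-\frac{(1-Q)^2}{1+Q}+o(1+Q)=1-Q+o(1+Q).$$

Therefore $Q\to1$, and $\alpha\sim1/V$.

The difference $D=V-Z^2$ is then $o(V)$, and

$$\dot D=\alpha Z^2\Big[\frac{(D+2qZ-\tau)^2}{2M}-D-\tau+2\theta\Big]=-(1+o(1))D+O(1).$$

So $D$ is bounded, and $V-M=2qZ+O(1)$. Substituting this in (14), we have shown that

$$\dot V=2q^2+o(1),\qquad \alpha\sim\frac1V,\qquad Z\sim\sqrt V. \tag{15}$$

In particular $V=O(t)$, so $\alpha\ge c/t$ for some $c>0$ and all large $t$.

*Step 3: selection of a plane.* Let $\mu_T$ be the probability measure on $\mathcal S$ given by

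$$\int\Psi\,d\mu_T=\frac1T\int_0^T\Psi(u(t),v(t))\,dt,$$

and let $\mu$ be any weak limit point of $\mu_T$ as $T\to\infty$. For smooth $\Psi$, (10) and (15) give

$$\frac d{dt}\big(\sqrt V\,\Psi\big)=G\Psi+o(1).$$

Since $\sqrt{V(T)}/T\to0$, we get $\int G\Psi\,d\mu=0$. Thus $\mu$ is invariant under the flow of $G$.

By Lemma 3 the function $\alpha\|F\|^2$ is integrable, so $\int_1^\infty\|F\|^2\,dt/t<\infty$. Kronecker's lemma gives $\int\|F\|^2d\mu_T\to0$. The support of $\mu$ is therefore a $G$-invariant subset of $\{F=0\}$. By Lemma 4, each of its pairs spans the plane of two eigenvectors.

On this support, each $J_z$ equals its limit along the trajectory. By (13), these limits determine the two eigenvalues $\lambda<\lambda'$. So there is only one such plane, and it is the same for all $\mu$.

On each of the two circles of this plane, the invariant probability measure is proportional to $\theta^{-1/2}d\varphi$. The reflection exchanging the circles preserves $\theta$ and $q$. Consequently the time averages of $\theta$ and $q^2$ converge. We denote their limits by $\bar\theta$ and $\overline{q^2}$. By (13), $\overline{q^2}>0$.

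*Step 4: the exponent.* Let primes on $\theta$ denote $d/d\varphi$, and take integrals over $[0,\pi/2]$. With $r=\lambda'/\lambda$ in (5),

$$\bar\theta=\frac{\int\theta^{1/2}d\varphi}{\int\theta^{-1/2}d\varphi}=\lambda'\,\frac{\mathbf E}{\mathbf K}.$$

Since $q=\theta'/(2\sqrt\theta)$ and $\theta''=2(\lambda+\lambda'-2\theta)$, integration by parts gives

$$\int q^2\theta^{-1/2}d\varphi=\frac12\int\theta''\theta^{-1/2}d\varphi=\int(\lambda+\lambda'-2\theta)\,\theta^{-1/2}d\varphi .$$

Hence $\overline{q^2}=\lambda+\lambda'-2\bar\theta$. It follows that $\bar\theta/\overline{q^2}=\gamma$ and $\overline{q^2}=(\lambda+\lambda')/(1+2\gamma)$.

By (15), $V\sim2\overline{q^2}\,t$, which gives the limit of $t\alpha(t)$. Finally, (11) and an integration by parts in time yield

$$\log\big(\rho\|h\|^2\big)=-\frac{1+o(1)}{\overline{q^2}}\int_1^t\frac{\theta(s)}s\,ds=-(\gamma+o(1))\log t .$$

Since $\beta\to1$, the ratio $f(x)/(\rho\|h\|^2)$ stays between positive constants for large $t$. The trajectory is slow. ◇

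It remains to find out when the two types occur. Near $h=0$ it is convenient to use the vector $w=h/a\in u^\perp$. From (8), (9) and (14),

$$\begin{gathered}\dot u=-\alpha\sqrt\rho\,w,\qquad \dot w=(I-\alpha C)w+\alpha\|w\|^2\Big(\frac{Au}{\sqrt\rho}-w\Big),\\ \dot V=\frac{\alpha\|w\|^2(V-M)^2}{2M},\end{gathered} \tag{16}$$

where $M=\|w-Au/\sqrt\rho\|^2$ and $\alpha=2/(V+M)$. This system is smooth for $V>0$, and all points with $w=0$ are stationary.

**Proposition 4.** *Let $f$ be the quadratic function (6), and let the initial values be (4). Then the following statements hold.*

1. *The starting points of slow trajectories form an open cone.*
2. *Let $e,e'$ be unit eigenvectors with eigenvalues $\lambda<\lambda'$. If $f'(x_0)=ce+c'e'$ with $0<|c|\le|c'|/5$, then the trajectory is slow. So the cone is non-empty unless $A$ is a multiple of the identity.*
3. *If $\lambda_1$ is simple and the direction of $x_0$ is close enough to its eigenvector, then the trajectory is fast.*

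**Proof.** *Statement 1.* A slow trajectory has $h(0)\ne0$ and $V(t)>2\lambda_n$ for some $t$. Conversely, suppose that these two conditions hold. From that time on, (14) gives $\dot Z>0$ whenever $Z^2<\lambda_1$. So $Z$ does not tend to zero, and the trajectory is slow. Both conditions are open and invariant under scaling of $x_0$.

*Statement 2.* The trajectory stays in the plane of $e$ and $e'$. Choose their signs so that $u(0)$ has positive coordinates. At $t=0$ we have $g\perp v$, and so $q=Z>0$. Hence $(u,v)$ starts on the circle (12), at an angle $\varphi_0\in(0,\pi/2)$ with $\tan\varphi_0<1/5$. Also $V\ge V(0)\ge\lambda'-\delta/26$, so by (13)

$$V+\tau-2\theta\ge\delta\Big(2-\frac1{26}-3\sin^2\varphi\Big). \tag{17}$$

Since $\dot\varphi=\alpha Z\sqrt\theta>0$, we may use $\varphi$ as the independent variable. The function $\xi=\sqrt\theta\,Z/\delta$ satisfies $\xi(\varphi_0)=\frac12\sin2\varphi_0$ and

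$$2\frac{d\xi}{d\varphi}\ge2-\frac1{26}-3\sin^2\varphi-\frac\delta\theta\,\xi(\xi-\sin2\varphi). \tag{18}$$

We compare $\xi$ with $\psi(\varphi)=\frac\varphi6+\frac38\sin2\varphi$. We claim that

$$\psi>0\quad\text{and}\quad\psi(\psi-\sin2\varphi)\le\tfrac18\sin^2\varphi\qquad\text{on }(0,3\pi/4]. \tag{19}$$

With $s=-\sin2\varphi$, the product in (19) equals

$$\frac{\varphi^2}{36}+\frac{\varphi s}{24}-\frac{15s^2}{64}.$$

On $(0,\pi/2]$ positivity is clear, and the product is at most $\varphi^2/36\le\frac{\pi^2}{144}\sin^2\varphi$. On $[\pi/2,3\pi/4]$ the minimum of $\psi$ is attained where $\cos2\varphi=-2/9$. It equals

$$\frac\pi8-\frac1{12}\arcsin\frac29-\frac{\sqrt{77}}{24}>0.008 .$$

On the same interval $0\le s\le1$, $\varphi\le\frac\pi4(2+s)$ and $\sin^2\varphi\ge1-s^2/2$. So the product is at most

$$0.07+0.14s-0.18s^2\le\tfrac18\big(1-s^2/2\big).$$

The last inequality holds because $0.1175s^2-0.14s+0.055$ has negative discriminant. This proves (19).

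Note that $\delta/\theta<1/\sin^2\varphi$. At any point of $(0,3\pi/4]$ where $\xi=\psi$, (18) and (19) therefore give

$$2\frac{d\xi}{d\varphi}\ge2-\frac1{26}-\frac18-3\sin^2\varphi>\frac{11}6-3\sin^2\varphi=2\frac{d\psi}{d\varphi}.$$

So $\xi$ cannot reach $\psi$ from above. We have $\xi(\varphi_0)>\psi(\varphi_0)$, because $\sin2\varphi_0>\frac43\varphi_0$. Moreover, (18) is $\pi$-periodic, and $\xi>0=\psi(0)$ at every multiple of $\pi$ that is reached. Hence, along the whole trajectory,

$$\xi(\varphi)>\psi(\varphi-j\pi)\qquad\text{whenever }0\le\varphi-j\pi\le3\pi/4,\quad j=0,1,\dots \tag{20}$$

Suppose that the trajectory is fast, so that $\xi\to0$. By (20), $\varphi$ has a finite limit, and modulo $\pi$ this limit does not lie in $(0,3\pi/4]$. Then $\lim\sin^2\varphi\le1/2$. Now (14) and (17) give $\dot Z>0$ for all large $t$, which contradicts $Z\to0$.

*Statement 3.* Let $e_1$ be a unit eigenvector for $\lambda_1$. The initial value of $(u,w,V)$ is close to $(\pm e_1,0,\lambda_1)$. At this point $\alpha=1/\lambda_1$, and $I-\alpha C$ is negative definite on $u^\perp$. So in a fixed neighbourhood of the point, (16) gives

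$$\frac d{dt}\|w\|\le-c_1\|w\|,\qquad \|\dot u\|+\dot V\le c_2\|w\|$$

with positive constants $c_1,c_2$. A trajectory starting close enough never leaves this neighbourhood. Hence $V$ is bounded. ◇

**Remark 2.** Let $f(x)=\frac12(x_1^2+\varkappa x_2^2)$ with $\varkappa>1$. Every starting point with $0<|x_1|\le\varkappa|x_2|/5$ gives $f(x(t))=t^{-\gamma(\varkappa)+o(1)}$. This covers all directions except a fraction $O(1/\varkappa)$. The algorithm solves the same problem in two steps.

We have $\gamma(100)\approx0.60$, and $\gamma(\varkappa)\sim2/\log\varkappa$ as $\varkappa\to\infty$. So no estimate $f(x(t))-f_*=O(t^{-\varepsilon})$ with a universal $\varepsilon>0$ can be added to Proposition 2. Moreover, (15) gives $\|p\|=\|h\|/(\alpha Z\sqrt\rho)=t^{(1-\gamma)/2+o(1)}$ on slow trajectories. Thus $p$ is unbounded when $\gamma<1$.

The next proposition gives a region in which almost all trajectories are slow. Its threshold involves only the two smallest eigenvalues.

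**Proposition 5.** *Assume that*

1. *$f$ is the quadratic function (6), with $n\ge2$;*
2. *the eigenvalues of $A$ are simple.*

*Then almost every initial pair $(x_0,p_0)$ with $\sigma(0)>0$ and $V(0)>2\lambda_2-\lambda_1$ gives a slow trajectory.*

**Proof.** We first show that $u$ converges along every fast trajectory. Along such a trajectory $\alpha$ stays between positive constants. So the claim is clear from (16) if $\int_0^\infty\|w\|\,dt<\infty$.

Otherwise use the new time $s=\int_0^t\alpha Z$, which tends to infinity. By (14),

$$2\frac{dZ}{ds}=V-2\Theta+3\tau-Z^2 .$$

Here $Z\to0$, the function $V-2\Theta$ converges, and $\tau$ is Lipschitz in $s$. Integrating over intervals of arbitrarily small fixed length shows that $V-2\Theta+3\tau\to0$. Hence $\tau$ converges, and $\theta=\Theta-\tau$ has a limit $\theta_\infty$.

At every limit point of the trajectory we have $Cv=\theta_\infty v$, by Step 1 of the proof of Proposition 3. In the eigenbasis of $A$, such a point therefore satisfies

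$$\sum_i\frac{\lambda_iu_i^2/\rho}{\lambda_i+z}=(\theta_\infty+z)\lim_{t\to\infty}J_z\qquad\text{for all }z>0 .$$

This determines the numbers $u_i^2/\rho$, and so leaves finitely many possible unit vectors $u$. The limit set is connected, so $u$ converges.

Thus a fast trajectory converges to a stationary point $(u,0,V_\infty)$ of (16). If $V(0)>2\lambda_2-\lambda_1$, then at this point

$$\alpha=\frac2{V_\infty+\tau}<\frac1{\lambda_2}.$$

The least eigenvalue of $C$ on $u^\perp$ is the second smallest eigenvalue of $C$. It is at most $\lambda_2$, because $C\le A$. The linearization of (16) is block triangular, and one diagonal block is $I-\alpha C$ on $u^\perp$. So it has a positive eigenvalue.

The change of variables $(x,p)\mapsto(u,w,V,a)$ is a diffeomorphism of $\{\sigma>0,\ V>0\}$ onto $TS^{n-1}\times(0,\infty)^2$. Its inverse is given by

$$p=\frac{a\,u}{\alpha\sqrt\rho},\qquad Ax=a\Big(w-\frac{Au}{\sqrt\rho}\Big).$$

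By Proposition 2 and the monotonicity of $V$, the time-one map of (16) is defined everywhere, and its derivative is invertible. Lemma 1, applied to this map, shows that the fast initial pairs with $V(0)>2\lambda_2-\lambda_1$ have measure zero. All the other pairs in this region are slow by Proposition 3. ◇

**Remark 3.** If the Rayleigh quotient of $f'(x_0)$ exceeds $2\lambda_2-\lambda_1$, then Proposition 5 applies to almost all pairs near $(x_0,-f'(x_0))$. It does not decide the type of the pairs (4) themselves, since they form a null set. We have not determined the exact boundary of the slow cone, nor which two eigenvalues a general slow trajectory selects when $n\ge3$.

## References

[1] **Akaike H.**, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.*, **11** (1959), 1–16.

[2] **Alecsa C.D., László S.C. and Pinţa T.**, An extension of the second order dynamical system that models Nesterov's convex gradient method, *Appl. Math. Optim.*, **84** (2021), 1687–1716.

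[3] **Attouch H., Boţ R.I. and Csetnek E.R.**, Fast optimization via inertial dynamics with closed-loop damping, arXiv:2008.02261.

[4] **Attouch H., Fadili J. and Kungurtsev V.**, On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping, arXiv:2106.16159.

[5] **Bhaya A. and Kaszkurewicz E.**, *Control perspectives on numerical algorithms and matrix problems*, SIAM, Philadelphia, 2006.

[6] **Crowder H. and Wolfe P.**, Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.*, **16** (1972), 431–433.

[7] **Dai Y.H. and Yuan Y.**, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.

[8] **Fletcher R. and Reeves C.M.**, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149–154.

[9] **Hajba T.**, Optimization methods modeled by second order differential equation, *Annales Univ. Sci. Budapest., Sect. Comp.*, **26** (2006), 145–158.

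[10] **Hajba T.**, Optimizing second-order differential equation systems, *Electron. J. Differential Equations*, **2011** (44) (2011), 1–16.

[11] **Hestenes M.R. and Stiefel E.**, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49** (1952), 409–436.

[12] **Lee J.D., Panageas I., Piliouras G., Simchowitz M., Jordan M.I. and Recht B.**, First-order methods almost always avoid strict saddle points, *Math. Program.*, **176** (2019), 311–337.

[13] **Maier S., Castera C. and Ochs P.**, Near-optimal closed-loop method via Lyapunov damping for convex optimization, arXiv:2311.10053.

[14] **Moser J.**, Geometry of quadrics and spectral theory, *The Chern Symposium 1979*, Springer, New York, 1980, 147–188.

[15] **Powell M.J.D.**, Some convergence properties of the conjugate gradient method, *Math. Programming*, **11** (1976), 42–49.

[16] **Powell M.J.D.**, Restart procedures for the conjugate gradient method, *Math. Programming*, **12** (1977), 241–254.

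[17] **Zoutendijk G.**, Nonlinear programming, computational methods, *Integer and nonlinear programming* (ed. J. Abadie), North-Holland, Amsterdam, 1970, 37–86.
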